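\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On global minimizers in joint eigen-decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A collection of matrices is usually brought to nearly diagonal form by minimizing the off-diagonal part of $Q^{-1}A_kQ$ over all invertible $Q$. Minimizers are known to exist with probability one, but it has been open when they are unique and how to recognize them. Our main result is that, over the reals, a stationary point is a global minimizer as soon as the operator norm of its residual is at most $1/20$ of the separation of its diagonal entries. The criterion does not involve the dimension, the number of matrices or any condition number, and in a Gaussian model it is met at a polylogarithmic signal-to-noise ratio. Over the complex numbers we show that it fails for every constant, while its Frobenius norm version holds and yields uniqueness. Finally, we show that the minimizer is unstable: under arbitrarily small noise, $n-2$ of its $n$ columns can collapse onto a single eigenvector.
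\end{abstract}
\maketitle

\section{Introduction}

Let $\F$ be $\R$ or $\C$, let $n,K\ge2$, and consider a tuple $\A=(A_1,\ldots,A_K)$ of $n\times n$ matrices over $\F$ which, had they been measured without error, would have a common basis of eigenvectors. Recovering that basis is a step in tensor decomposition, source separation and multidimensional frequency estimation, see \cite{ALM,LA,TCW} and the references there. The standard approach is to minimize
\begin{equation}\label{f}
f_\A(Q)=\frac12\sum_{k=1}^K\sum_{a\ne b}\big|(Q^{-1}A_kQ)_{ab}\big|^2,\qquad Q\in GL(n,\F).
\end{equation}

Call $\A$ \emph{irreducible} if its members have no common nontrivial invariant subspace in $\F^n$. Troedsson, Falkowski, Lidgren, Wendt and Carlsson \cite[Theorem 2.1 and Proposition 3.1]{T} proved that $f_\A$ then tends to infinity at every nonzero singular matrix, and that almost every tuple is irreducible. Thus minimizers exist. They left open the local geometry of $f_\A$ and the conditions for uniqueness of the global minimizer, and the algorithms subsequently built on their work \cite{TCW} are designed to find local minimizers.

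Several neighboring questions have been studied. For unitary $Q$, convergence of Jacobi methods to stationary points is treated in \cite{ULC}. First order perturbation theory for the unitary and congruence versions of the problem is found in \cite{Af,Ca}, and error bounds for joint block diagonalization and triangularization in \cite{CL,CV}. The randomized methods of \cite{HK,HKP} come with error bounds, but do not minimize \eqref{f}. We know of no earlier criterion that identifies a global minimizer of \eqref{f} when the minimum is positive.

The difficulty is that $GL(n,\F)$ is not compact. For exact data the columns of a minimizer can be rescaled freely, so their lengths are decided by the noise alone. Hence, even for very small noise, one has to rule out competitors with arbitrarily large condition number.

Our main achievement is a test for global optimality over $\R$, which is read off from the transformed matrices at a stationary point and is sharp up to a factor $10$. It may be seen as a version of the Kempf--Ness theorem \cite{KN}, by which a stationary point of the norm on a group orbit is a global minimum, with the norm replaced by the distance to the non-convex set of commuting symmetric tuples. Secondly, over both fields, we prove that $f_\A$ has only one stationary point below an explicit level, provided that $\A$ is irreducible and nearly diagonalizable in the Frobenius norm. Two negative results complete the picture. The first test is false over $\C$, and for $n\ge4$ the minimizer does not depend continuously on the data at any jointly diagonalizable tuple with distinct joint eigenvalues. We do not treat tuples that are far from diagonalizable, nor the choice of a starting point for an algorithm.

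Section \ref{sec2} contains the main theorem, and Section \ref{sec3} verifies its hypothesis under Gaussian noise. Uniqueness over both fields is proved in Section \ref{sec4}. The complex counterexample is given in Section \ref{sec5} and the instability in Section \ref{sec6}. Section \ref{sec7} records the consequences for self-adjoint matrices.

\section{Stationary points that are global minimizers}\label{sec2}

We view a tuple $Y=(Y_1,\ldots,Y_K)$ as a matrix with entries $Y_{ab}\in\F^K$, and write $\off Y$ for its off-diagonal part. Products and commutators of a tuple with a single matrix are taken componentwise. We use the real scalar product $\langle Y,Y'\rangle=\operatorname{Re}\sum_k\operatorname{tr}Y_k^*Y'_k$, its norm $\|\cdot\|$, the spectral norm $\|\cdot\|_2$ of a matrix, and
$$\|Y\|_\op=\max\Big(\Big\|\sum_kY_k^*Y_k\Big\|_2,\Big\|\sum_kY_kY_k^*\Big\|_2\Big)^{1/2}\le\|Y\|.$$
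For any matrix $Z$ we have $\|[Y,Z]\|\le2\|Y\|_\op\|Z\|$.

At a point $Q$ we write
$$D=Q^{-1}\A Q=\Delta+N,\qquad N=\off D,$$
so that $f_\A(Q)=\frac12\|N\|^2$. The diagonal entries $\delta_a\in\F^K$ of $\Delta$ are the estimated joint eigenvalues, and $\gamma(\Delta)=\min_{a\ne b}|\delta_a-\delta_b|$ is their separation. The derivative of $f_\A(Qe^{tZ})$ at $t=0$ is $\langle[D,Z],N\rangle$. Thus, as in \cite{Ho,T}, $Q$ is stationary if and only if
\begin{equation}\label{stat}
\Gamma(D):=\sum_k[D_k^*,N_k]=0.
\end{equation}
The value $f_\A(Q)$ is unchanged if we permute the columns of $Q$, multiply them by numbers of modulus one, or multiply $Q$ by a nonzero scalar. Matrices related in this way are called \emph{equivalent}, and uniqueness is always meant up to equivalence.

\begin{theorem}\label{main}
Let $\F=\R$, and let $Q_0$ be a stationary point of $f_\A$ at which $\gamma(\Delta)>0$ and
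\begin{equation}\label{crit}
\|N\|_\op\le\gamma(\Delta)/20.
\end{equation}
Then $Q_0$ is a global minimizer, and it is the only one if $\A$ is irreducible. Moreover, if $Q\in GL(n,\R)$ and $Q^{-1}\A Q$ has diagonal entries $\delta'_a$, then
\begin{equation}\label{growth}
f_\A(Q)-f_\A(Q_0)\ge\frac1{48}\min_\pi\sum_a|\delta_a-\delta'_{\pi(a)}|^2,
\end{equation}
where $\pi$ runs over all permutations.
\end{theorem}

The constant $1/20$ cannot be raised above $1/2$. Indeed, for $A_1=\diag(1,-1)$ and $A_2=\left(\begin{smallmatrix}0&\nu\\ \nu&0\end{smallmatrix}\right)$ the identity is stationary with $\gamma(\Delta)=2$ and $\|N\|_\op=\nu$, but for $\nu>1$ it is better to diagonalize $A_2$.

The proof rests on two lemmas. The first deals with unitary changes of basis.

\begin{lemma}\label{reach}
At the point $Q_0$ of Theorem \ref{main}, every tuple $\Delta'$ of commuting complex Hermitian matrices satisfies
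$$|\langle N,\Delta'-\Delta\rangle|\le\tfrac16\|\Delta'-\Delta\|^2.$$
\end{lemma}
\begin{proof}
Put $B_k=(N_k+N_k^T)/2$, $\gamma=\gamma(\Delta)$ and $\nu=\|B\|_\op\le\gamma/20$. The skew-symmetric part of \eqref{stat} reads $\sum_k[\Delta_k,B_k]=0$, that is,
\begin{equation}\label{perp}
B_{ab}\cdot(\delta_a-\delta_b)=0\quad\text{for all }a,b.
\end{equation}
Let $u_i$ be an orthonormal basis of joint eigenvectors of $\Delta'$, with eigenvalues $\lambda_i\in\R^K$. Since $\Delta'-\Delta$ is Hermitian,
$$\langle N,\Delta'-\Delta\rangle=\sum_i\langle Bu_i,(\lambda_i-\Delta)u_i\rangle,\qquad\|\Delta'-\Delta\|^2=\sum_i\|(\lambda_i-\Delta)u_i\|^2.$$
We compare these sums term by term, and drop the index $i$. Choose $\delta_a$ closest to $\lambda$, and write $u=\alpha e_a+w$ with $w_a=0$. Set $p=|\alpha||\lambda-\delta_a|$ and $q=\|(\lambda-\Delta)w\|$. Then $\|(\lambda-\Delta)u\|^2=p^2+q^2$, and $|w|\le2q/\gamma$ because $|\lambda-\delta_b|\ge\gamma/2$ for $b\ne a$. By $B_{aa}=0$ and \eqref{perp},
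$$|\langle\alpha Be_a,(\lambda-\Delta)u\rangle|\le\Big|\sum_b\bar\alpha w_b\,B_{ba}\cdot(\lambda-\delta_a)\Big|\le\nu|w|p.$$
Also $|\langle Bw,(\lambda-\Delta)u\rangle|\le\nu|w|(p+q)$. The total is at most $\frac1{10}(2pq+q^2)\le\frac16(p^2+q^2)$.
\end{proof}

The second lemma deals with positive definite changes of basis. It is uniform in their size, which is why no condition number appears in the theorem. It involves the kernel
\begin{equation}\label{psi}
\psi(y)=2\big(|y|-1+e^{-|y|}\big)=\frac2\pi\int_\R\frac{1-\cos\omega y}{\omega^2(1+\omega^2)}\,d\omega.
\end{equation}
The two expressions agree since both vanish to first order at $0$ and have second derivative $2e^{-|y|}$.

\begin{lemma}\label{scalar}
Given $\delta,\eta\in\R$, define
$$\Phi(y,d)=(e^yd-\delta-\eta)^2-(d-\delta)^2+(d-\delta)\big(2\eta-2yd-\psi(y)\delta\big).$$
Then, for all real $y,d_+,d_-$,
$$\Phi(y,d_+)+\Phi(-y,d_-)\ge\tfrac34\big(\eta^2+\psi(y)\delta^2\big).$$
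\end{lemma}
\begin{proof}
Write $\psi=\psi(y)$. Expanding gives
\begin{equation}\label{expand}
\Phi(y,d)=(e^{2y}-1-2y)d^2-2d\big((e^y-1)\eta+(e^y-1-y+\tfrac\psi2)\delta\big)+\eta^2+\psi\delta^2.
\end{equation}
The case $y=0$ is clear, so by symmetry let $y>0$. Put $p=e^y-1$, $q=1-e^{-y}$ and $a=e^{2y}-1-2y$, and note that $pq=e^y+e^{-y}-2$. Then
\begin{align*}
\Phi(y,d_+)&=ad_+^2-2d_+p(\eta+q\delta)+\eta^2+\psi\delta^2,\\
\Phi(-y,d_-)&=(\psi+q^2)d_-^2-2d_-(\psi\delta-q\eta)+\eta^2+\psi\delta^2.
\end{align*}
Minimizing over $d_\pm$, we see that the sum is at least
$$2(\eta^2+\psi\delta^2)-\frac{(\psi\delta-q\eta)^2}{\psi+q^2}-\frac{p^2}a(\eta+q\delta)^2.$$
In view of the identity $(\psi\delta-q\eta)^2+\psi(\eta+q\delta)^2=(\psi+q^2)(\eta^2+\psi\delta^2)$, it suffices to show that $p^2/a\le\frac54\psi/(\psi+q^2)$. Since $a-p^2-pq=2(\sinh y-y)\ge0$, we have $a\ge p^2+pq=p^2(2-q)$. It therefore suffices that $4q^2\le(6-5q)\psi$. But $\psi=2\sum_{j\ge2}q^j/j$ with $0<q<1$, so
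$$\frac{(6-5q)\psi}{2q^2}=3+\sum_{j\ge1}\frac{j-4}{(j+1)(j+2)}q^j\ge3-\frac12-\frac16-\frac1{20}>2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $D,\Delta,N$ refer to $Q_0$. Take the polar decomposition $Q_0^{-1}Q=e^XU$, with $X$ symmetric and $U$ orthogonal, and set $\Delta'=U\diag(\delta'_a)U^T$. Then
$$2f_\A(Q)=\|e^{-X}De^X-\Delta'\|^2.$$
Let a hat indicate entries in a real orthonormal eigenbasis of $X$, with eigenvalues $x_i$, and put $y_{ij}=x_j-x_i$. The entries of $e^{-X}De^X$ are $e^{y_{ij}}\hat D_{ij}$, and stationarity gives
$$\sum_{i,j}y_{ij}\hat D_{ij}\cdot\hat N_{ij}=\langle[D,X],N\rangle=0.$$
We sum $\Phi$ over all $i,j$ and all $K$ components, with $y=y_{ij}$, $d=\hat D_{ij}$, $\delta=\hat\Delta_{ij}$ and $\eta=\hat\Delta'_{ij}-\hat\Delta_{ij}$. The result is
\begin{equation}\label{sum}
\sum\Phi=2f_\A(Q)-2f_\A(Q_0)+2\langle N,\Delta'-\Delta\rangle-\sum_{i,j}\psi(y_{ij})\hat N_{ij}\cdot\hat\Delta_{ij}.
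\end{equation}
Since $\Delta$ and $\Delta'$ are symmetric, the positions $(i,j)$ and $(j,i)$ have the same $\delta,\eta$ and opposite $y$. Lemma \ref{scalar} thus yields
$$\sum\Phi\ge\tfrac38\big(\|\Delta'-\Delta\|^2+\Theta\big),\qquad\Theta:=\sum_{i,j}\psi(y_{ij})|\hat\Delta_{ij}|^2.$$

It remains to bound the last two terms of \eqref{sum}. The first is at most $\frac13\|\Delta'-\Delta\|^2$ by Lemma \ref{reach}. The same lemma, applied to the commuting Hermitian tuple $e^{-\mathrm i\omega X}\Delta e^{\mathrm i\omega X}$ with $\omega\in\R$, gives
$$\Big|\sum_{i,j}(1-\cos\omega y_{ij})\hat N_{ij}\cdot\hat\Delta_{ij}\Big|\le\frac13\sum_{i,j}(1-\cos\omega y_{ij})|\hat\Delta_{ij}|^2.$$
Integrating as in \eqref{psi}, we find that the last term of \eqref{sum} has modulus at most $\Theta/3$. Hence
$$f_\A(Q)-f_\A(Q_0)\ge\tfrac1{48}\big(\|\Delta'-\Delta\|^2+\Theta\big).$$
Now $\|\Delta'-\Delta\|^2=\sum_{a,b}U_{ab}^2|\delta_a-\delta'_b|^2$, and the matrix $(U_{ab}^2)$ is doubly stochastic. So \eqref{growth} follows from Birkhoff's theorem, as in the proof of the Hoffman--Wielandt inequality.

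Finally, suppose that $f_\A(Q)=f_\A(Q_0)$. Then $\Delta'=\Delta$, which forces $U$ to be a signed permutation because the $\delta_a$ are distinct. Also $\Theta=0$, so $\hat\Delta_{ij}=0$ whenever $y_{ij}\ne0$. By \eqref{expand} and \eqref{sum} we get $\sum_{i,j}(e^{2y_{ij}}-1-2y_{ij})|\hat D_{ij}|^2=0$. Thus $X$ commutes with $D$, and if $\A$ is irreducible, $X$ is scalar.
\end{proof}

\section{The criterion is met with high probability}\label{sec3}

We now show that \eqref{crit} holds at the global minimizer in a standard noise model. The number $\varepsilon$ below is comparable to the ratio between the Frobenius norms of the noise and of the centered signal. The assumption on $\Lambda$ holds with high probability, for instance, when the $\lambda_a$ are independent standard Gaussian vectors.

\begin{theorem}\label{gauss}
Given $\kappa,R\ge1$, there are $c,C>0$ with the following property. Let $\F=\R$, $n\ge C$, $K\ge C\log n$ and $\A=S\Lambda S^{-1}+\sigma G$. Here $\|S\|_2\|S^{-1}\|_2\le\kappa$, the tuple $\Lambda=\diag(\lambda_a)$ satisfies $0<\gamma\le|\lambda_a-\lambda_b|\le R\gamma$ for $a\ne b$, and the matrices $G_k$ have independent standard Gaussian entries. Suppose that
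$$0<\varepsilon:=\sigma\sqrt{nK}/\gamma\le c/\log^3n.$$
Then, with probability at least $1-1/n$, the global minimizer of $f_\A$ is unique and satisfies \eqref{crit}. It has the form $S(I+X)T$ with $T$ diagonal and $\|X\|_2\le C\varepsilon\log n$.
\end{theorem}

We need some notation, which will also be used over $\C$. For a tuple $Y$ let $\partial Y=\sum_k[\Lambda_k^*,Y_k]$, so that $(\partial Y)_{ab}=(\lambda_a-\lambda_b)^*Y_{ab}$. For a matrix $Z$ let $\mathcal MZ$ have zero diagonal and off-diagonal entries $Z_{ab}/|\lambda_a-\lambda_b|^2$. Then $\mathcal M\partial[\Lambda,Z]=\off Z$. The tuple
$$Y^\perp=\off Y-[\Lambda,\mathcal M\partial Y]$$
arises by projecting each off-diagonal entry $Y_{ab}$ onto $(\lambda_a-\lambda_b)^\perp$, and $\partial Y^\perp=0$. For a real diagonal matrix $H=\diag(h_a)$ we write $Y^H=e^{-H}Ye^H$.

\begin{lemma}\label{schur}
If $\gamma(\Lambda)\ge1$, then $\|\mathcal MZ\|_2\le(1+\log n)\|Z\|_2$.
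\end{lemma}
\begin{proof}
We have $\mathcal MZ=\int_0^\infty Z_t\,dt$, where $Z_t$ is the Hadamard product of $\off Z$ with the matrix $(e^{-t|\lambda_a-\lambda_b|^2})$. The latter is positive semidefinite with unit diagonal, so $\|Z_t\|_2\le\|\off Z\|_2\le2\|Z\|_2$ by Schur's inequality \cite[Section 5.5]{HJ}. Moreover $\|Z_t\|_2\le\|Z_t\|\le e^{-t}\sqrt n\|Z\|_2$. Split the integral at $t=\frac12\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
After scaling $\A$ and subtracting multiples of the identity, we may assume that $\gamma=1$ and $\|\Lambda\|_\op\le R$. Put $\ell=\log n$ and $E=\sigma S^{-1}GS$. The entry $E_{ab}$ is $\sigma s_{ab}$ times a standard Gaussian vector in $\R^K$, where $1/\kappa\le s_{ab}\le\kappa$. By the usual tail bounds for norms of Gaussian vectors and matrices \cite{V}, with probability at least $1-1/n$ the tuple $\A$ is irreducible and
\begin{equation}\label{event}
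\|E\|_\op\le3\kappa\varepsilon,\qquad\frac{\sigma\sqrt K}{2\kappa}\le|E^\perp_{ab}|\le2\kappa\sigma\sqrt K\quad(a\ne b).
\end{equation}
On this event we construct a stationary point by Brouwer's theorem.

Let $L=\log(32\kappa^2)$. For $H$ real diagonal with $\|H\|_2\le L$, and $W$ with zero diagonal and $\|W\|_2\le\varepsilon$, set
$$Z=W-\mathcal M\partial E^H,\qquad Q=Se^H(I+Z).$$
Below, $O(\cdot)$ refers to $\|\cdot\|_\op$ or $\|\cdot\|_2$, with constants depending only on $\kappa$ and $R$. Lemma \ref{schur} gives $Z=O(\varepsilon\ell)$. From
$$D-\Lambda=(I+Z)^{-1}\big([\Lambda,Z]+E^H(I+Z)\big)$$
we get $D-\Lambda=O(\varepsilon\ell)$ and
\begin{equation}\label{Nexp}
N=(E^\perp)^H+[\Lambda,W]+O(\varepsilon^2\ell^2).
\end{equation}
Therefore $\Gamma(D)=\partial N+\sum_k[(D_k-\Lambda_k)^T,N_k]=\partial[\Lambda,W]+O(\varepsilon^2\ell^2)$, and so
$$\widetilde W:=W-\mathcal M\Gamma(D)\quad\text{satisfies}\quad\|\widetilde W\|_2\le C_1\varepsilon^2\ell^3$$
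for some $C_1=C_1(\kappa,R)$. Take $c\le1/C_1$, and from now on restrict $W$ to the ball $\|W\|_2\le C_1\varepsilon^2\ell^3$.

Let $r_a$ and $c_a$ be the Euclidean norms of row $a$ and column $a$ of $N$. By \eqref{Nexp} they differ by $O(\varepsilon^2\ell^3)$ from those of $(E^\perp)^H$, which by \eqref{event} are at least a constant times $\varepsilon$. For small $c$ they thus agree with the latter within a factor $2$. For $n\ge2e^{4L}$, omitting one term from $\sum_be^{\pm2h_b}$ changes this sum by at most a factor $2$. It follows from \eqref{event} that
$$\frac1{32\kappa^2}\le\frac{e^{2h_a}r_a}{\beta c_a}\le32\kappa^2,\qquad\text{where }\beta^2=\frac{\sum_be^{2h_b}}{\sum_be^{-2h_b}}.$$
As in Osborne's balancing method \cite{O}, form the numbers $h_a+\frac12\log(r_a/c_a)$. Subtract their mean, and let $\widetilde H$ be the resulting diagonal matrix. The last display shows that $\|\widetilde H\|_2\le L$.

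The continuous map $(H,W)\mapsto(\widetilde H,\widetilde W)$ therefore has a fixed point. At this point $\Gamma(D)$ is diagonal and $r_a/c_a$ is independent of $a$. Since $\sum r_a^2=\sum c_a^2$, we get $\Gamma(D)_{aa}=c_a^2-r_a^2=0$. So $Q$ is stationary, and \eqref{crit} holds for small $c$ because $D-\Lambda=O(\varepsilon\ell)$. Theorem \ref{main} completes the proof, with $T=e^H$ and $X=e^HZe^{-H}$.
\end{proof}

\section{Uniqueness over both fields}\label{sec4}

Over $\C$ the tuple $\Delta$ need not be self-adjoint, and the pairing of entries in Section \ref{sec2} is lost. If we measure the noise in the Frobenius norm, a topological argument can replace it. This argument also excludes other stationary points at a low level.

\begin{theorem}\label{frob}
Let $\F$ be $\R$ or $\C$, and let $\A=S(\Lambda+E)S^{-1}$ be irreducible, where $\Lambda=\diag(\lambda_a)$, $\gamma=\gamma(\Lambda)>0$ and $\|E\|\le\gamma/50$. Then $f_\A$ has exactly one stationary point with $\|N\|\le\gamma/50$. It is the unique global minimizer, and after a permutation it satisfies $|\delta_a-\lambda_a|\le3\|E\|$ for all $a$. Every sequence along which $\|N\|\le\gamma/50$ and $\Gamma(D)\to0$ converges to it, up to equivalence.
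\end{theorem}

One may take for $S$ the current iterate of an algorithm, with $\Lambda=\Delta$ and $E=N$. Thus, once $\|N\|\le\gamma(\Delta)/50$, any descent method that drives $\Gamma(D)$ to zero converges to the global minimizer.

We begin with the Hessian. At a stationary point $Q$, let $\mathcal H(Z)$ be the second derivative of $f_\A(Qq(t))$ at $t=0$, where $q(0)=I$ and $q'(0)=Z$. It does not depend on the choice of the curve $q$.

\begin{lemma}\label{hess}
Let $Q$ be stationary with $\gamma(\Delta)>0$ and $\|N\|_\op\le\gamma(\Delta)/10$. If $H$ is real diagonal and $X$ has zero diagonal, then
$$\mathcal H(H+X)\ge\tfrac15\gamma(\Delta)^2\|X\|^2+\|[N,H]\|^2.$$
\end{lemma}
\begin{proof}
Put $Y=\off[D,X]$ and $M=[N,H]=[D,H]$. The curve $e^{tX}e^{tH}$ gives
$$\mathcal H(H+X)=\|Y\|^2+\langle[N,X^*],[D,X]\rangle+4\langle M,Y\rangle+2\|M\|^2.$$
Taking the commutator of \eqref{stat} with $H$, we obtain $\sum_k[D_k^*,M_k]=\sum_k[M_k^*,N_k]$. Hence
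$$|\langle M,Y\rangle|=\Big|\Big\langle\sum_k[D_k^*,M_k],X\Big\rangle\Big|\le2\|N\|_\op\|M\|\|X\|.$$
Let $u=\|[\Delta,X]\|\ge\gamma(\Delta)\|X\|$. Then $2\|N\|_\op\|X\|\le u/5$, so $\|Y\|\ge\frac45u$ and $\|[D,X]\|\le\frac65u$. We conclude that
$$\mathcal H(H+X)\ge\tfrac25u^2-\tfrac45u\|M\|+2\|M\|^2\ge\tfrac15u^2+\|M\|^2.\qedhere$$
\end{proof}

Next we show that low points can be joined by a low path, however ill-conditioned the similarity between them is. Let $\Pi$ be the orthogonal projection onto an invariant subspace of a tuple $\Lambda+E$ with $\Lambda$ diagonal. Diagonal matrices are normal, so $\|\Pi\Lambda\|=\|\Lambda\Pi\|$. Consequently
\begin{equation}\label{normal}
\|\Pi\Lambda(I-\Pi)\|=\|(I-\Pi)\Lambda\Pi\|=\|(I-\Pi)E\Pi\|,\qquad\|[\Lambda,\Pi]\|^2\le2\|E\|^2.
\end{equation}
We apply this to the graph of a similarity, in the spirit of Berberian's direct sum proof of the Fuglede--Putnam theorem.

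\begin{lemma}\label{path}
Let $\A=S(\Lambda+E)S^{-1}$ with $\gamma=\gamma(\Lambda)>0$. Let $Q\in GL(n,\F)$ be arbitrary and put $\epsilon=(\|E\|^2+\|N\|^2)^{1/2}$.
\begin{itemize}
\item[(a)] If $\epsilon<\gamma/4$, then $|\delta_a-\lambda_a|\le2\epsilon$ for all $a$, after a permutation of the columns of $Q$.
\item[(b)] If $\epsilon\le\gamma/35$, then $S$ is joined to a matrix equivalent to $Q$ by a path in $GL(n,\F)$ on which $(2f_\A)^{1/2}\le\frac94\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
On $\F^{2n}$ let $\mathbf\Lambda=\Lambda\oplus\Delta=\diag(\mu_p)$ and $\mathbf E=E\oplus N$. For $0\le t\le1$ the matrix
$$V_t=\begin{pmatrix}(1-t)S^{-1}Q\\ tI\end{pmatrix}$$
has rank $n$, and $(\mathbf\Lambda+\mathbf E)V_t=V_tD$. The orthogonal projection $\Pi=\Pi_t$ onto its range moves continuously from $I\oplus0$ to $0\oplus I$. By \eqref{normal},
\begin{equation}\label{energy}
\sum_{p,q}|\mu_p-\mu_q|^2|\Pi_{pq}|^2\le2\epsilon^2.
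\end{equation}

(a) Given $a\le n$, choose $t$ with $\Pi_{aa}=\frac12$. Then $\sum_{q\ne a}|\Pi_{aq}|^2=\frac14$. Row $a$ and column $a$ of \eqref{energy} show that $|\lambda_a-\mu_q|\le2\epsilon$ for some $q\ne a$. Since $4\epsilon<\gamma$, we have $q>n$, and different $a$ give different $q$.

(b) Permute the columns of $Q$ as in (a), and define $V_t$ and $\Pi$ accordingly. Let $B=\bigoplus B_a$ be the block diagonal part of $\Pi$ with respect to the index pairs $\{a,n+a\}$. Points $\mu_p$ from different pairs are at least $\gamma-4\epsilon$ apart, so \eqref{energy} gives $\|\Pi-B\|\le\sqrt2/31<1/20$. The eigenvalues of $B$ are thus within $1/20$ of $\{0,1\}$. By continuity in $t$, each $B_a$ has one eigenvalue near $0$ and one near $1$.

Let $v_a(t)$ be a continuous unit eigenvector for the latter, with $v_a(0)=e_a$, and let $W$ be the $2n\times n$ isometry with columns $v_a$. Then $W^*\Pi W\ge\frac9{10}I$. Hence $\Pi W=V_tY_t$ with $Y_t$ invertible and continuous on $[0,1]$. Here $QY_0=S$, and $Y_1$ is diagonal and unitary. We claim that $QY_t$ is the required path.

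Put $D_t=Y_t^{-1}DY_t$ and $\Lambda_t=\diag(v_a^*\mathbf\Lambda v_a)$. Since $\Pi WD_t=\Pi(\mathbf\Lambda+\mathbf E)\Pi W$, we have
$$\Pi W(D_t-\Lambda_t)=\big(\Pi\mathbf E\Pi-\Pi\mathbf\Lambda(I-\Pi)\big)W+\Pi(\mathbf\Lambda W-W\Lambda_t).$$
The first term has norm at most $\epsilon$ by \eqref{normal}. If $v_a$ has coordinates $(\alpha,\beta)$ in its pair, then column $a$ of $\mathbf\Lambda W-W\Lambda_t$ has norm $|\lambda_a-\delta_a||\alpha\beta|$, while $|\Pi_{a,n+a}|\ge\frac9{10}|\alpha\beta|$. By \eqref{energy} the second term therefore has norm at most $\frac{10}9\epsilon$. Altogether
$$\|\off D_t\|\le\|D_t-\Lambda_t\|\le\sqrt{10/9}\cdot\tfrac{19}9\epsilon\le\tfrac94\epsilon.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{frob}]
The equivalence classes are the cosets of a closed subgroup, so they form a manifold on which $f_\A$ is smooth. Normalizing $\|Q\|=1$ and using the divergence of $f_\A$ at singular matrices \cite[Theorem 2.1]{T}, we see that its sublevel sets are compact. In particular there is a global minimizer, and it has $\|N\|\le\|E\|$.

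Let $\Omega$ be the open set where $\|N\|<\gamma/15$. On $\Omega$ we have $\epsilon<0.07\gamma$, so Lemma \ref{path}(a) gives $\gamma(\Delta)\ge0.72\gamma\ge10\|N\|_\op$. A real diagonal matrix that commutes with $N$ commutes with $D$, and is therefore scalar. Since the tangent space is represented by the matrices $H+X$ modulo scalars, Lemma \ref{hess} shows that every stationary point in $\Omega$ is a nondegenerate local minimum.

Fix a Riemannian metric. A downward gradient trajectory that starts in $\Omega$ stays in a compact subset of $\Omega$, and hence converges to one of these minima. Their basins are open, disjoint and cover $\Omega$, so each component of $\Omega$ contains exactly one stationary point.

If $\|N\|\le\gamma/50$, then $\epsilon\le\gamma/35$ and $\frac94\epsilon<\gamma/15$. By Lemma \ref{path}(b), all such points lie in the component of $S$. This proves uniqueness. The eigenvalue bound follows from Lemma \ref{path}(a), and the last claim from compactness.
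\end{proof}

\section{The operator norm criterion fails over $\C$}\label{sec5}

It is natural to expect that Theorems \ref{main} and \ref{frob} have a common generalization. They do not.

\begin{theorem}\label{complex}
For every $c>0$ there is a pair $\A$ of complex matrices such that $f_\A$ has a local minimizer with $\|N\|_\op<c\,\gamma(\Delta)$ which is not a global minimizer.
\end{theorem}

The construction exploits the familiar fact that a long Jordan block differs from a normal matrix in only one entry.

\begin{proof}
Fix $0<\nu<\min(c/4,1/80)$ and an integer $L$ with $\nu\sqrt L\ge70$. Let $m$ be a large odd integer and $n=Lm^2$.

\emph{A stationary point.} Let $C_m$ be the cyclic shift, with ones at $(j,j+1)$ and $(m,1)$. Let $B$ be the $m\times m$ matrix whose only nonzero entries are $B_{j+1,j}=(-1)^j$, $1\le j<m$. For integers $m<r\le2m$ and $1\le w\le L$, consider the pair
$$\big(rC_m-\theta e_me_1^T,\ wI+\nu B\big),$$
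where $\theta\in(0,2\nu^2/r)$ solves $r\theta-(1-1/m)\theta^2=\nu^2$. Let $D$ be the direct sum of these $Lm$ pairs, ordered by increasing $w$.

We evaluate the functional in the Fourier basis of each block, which from now on plays the role of the standard basis. The diagonal part of a block is then its orthogonal projection onto the circulants. The entries of $B$ sum to zero, so blockwise
$$\Delta=\big((r-\tfrac\theta m)C_m,\ wI\big),\qquad N=\big(\tfrac\theta mC_m-\theta e_me_1^T,\ \nu B\big).$$
By the choice of $\theta$ we have $[D_2^*,N_2]=\nu^2(e_1e_1^T-e_me_m^T)=-[D_1^*,N_1]$. Thus $\Gamma(D)=0$. Moreover
$$\gamma(\Delta)\ge\tfrac12,\qquad\|N\|_\op\le2\nu,\qquad\|N\|\ge0.9\nu\sqrt n.$$
In the Fourier basis, all off-diagonal entries of $N_1$ within a block are nonzero. Hence a diagonal matrix that commutes with $N$ is scalar on each block.

\emph{A better competitor.} Return briefly to the shift bases, and conjugate each block by $\diag(t,t^2,\ldots,t^m)$ with $t=4m/r\ge2$. The superdiagonal of the first matrix becomes $4m$, its corner entry becomes at most $2m\cdot2^{1-m}$, and $\nu B$ becomes $\nu B/t$. Now insert the entry $4m$ in the superdiagonal of the first matrix between any two consecutive blocks. The result is similar to $D+E$, where $E$ is supported on the block positions $(b,b+1)$. For large $m$ it lies within Frobenius distance $5m+\frac12\nu\sqrt n$ of the pair $(4mC_n,W)$, where $W$ is the diagonal matrix of the values $w$.

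Split the Fourier modes of $C_n$ into $Lm$ groups of $m$ consecutive frequencies, and choose an orthonormal basis that diagonalizes the compression of $W$ to each group. In this basis
$$\|\off(4mC_n)\|\le4m\sqrt n\cdot2\pi m/n\le m.$$
The diagonal of $W$ has cyclic total variation at most $2L$. So the Fourier entries of $W$ at frequency offset $d$, $0<|d|\le n/2$, have modulus at most $L/(2|d|)$. At most $Lm|d|$ of them join different groups, whence $\|\off W\|^2=O(L^3m\log n)\le m^2$ for large $m$. Therefore
\begin{equation}\label{better}
\inf(2f_{D+E})^{1/2}\le7m+\tfrac12\nu\sqrt n\le0.6\nu\sqrt n<\|N\|.
\end{equation}

\emph{Placing both on one orbit.} Define $\partial$ as in Section \ref{sec3}, with $\Lambda=\Delta$. On matrices $Y$ supported on the block positions $(b,b+1)$, the map $Y\mapsto\partial[D,Y]$ is invertible, since $\langle[\Delta,Y],[D,Y]\rangle\ge\frac9{10}\|[\Delta,Y]\|^2$. So we can write $E=F^++[D,Y]$ with $\partial F^+=0$. After a small change of $E$ that preserves $\inf f_{D+E}<f_D(I)$, every block $(b,b+1)$ of $F^+$ is nonzero. We have
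$$e^Y(D+E)e^{-Y}=D+F^++G,$$
with $G$ supported on block positions $(b,b')$ with $b'\ge b+2$. Choose $F^-$ supported on the positions $(b+1,b)$, nonzero on each of them, with $\partial F^-=0$. Put $F=F^++F^-$ and
$$\A_s=D+F^++G+s^2F^-,\qquad s>0.$$
By \eqref{better}, $\limsup_{s\to0}\inf f_{\A_s}<f_D(I)$. It remains to find local minimizers of $f_{\A_s}$ whose transformed tuples tend to $D$.

Let $T_s$ equal $s^b$ on block $b$. Let $P$ be real, scalar on each block and of trace zero. Let $Z=H+X$, where $X$ has zero diagonal and $H$ is real diagonal with trace zero on each block. Conjugation by $T_se^P$ turns $\A_s$ into $D+sF^P+O(s^2)$, where the remainder vanishes on the diagonal blocks. Hence, locally uniformly in $(P,Z)$,
\begin{multline*}
2s^{-2}\big(f_{\A_s}(T_se^Pe^{sZ})-f_D(I)\big)\\
\longrightarrow\|F^P\|^2+2\langle F^P,[D,Z]\rangle+2\langle N,[F^P,Z]\rangle+\mathcal H(Z).
\end{multline*}
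The tuple $F^P$ is orthogonal to $[\Delta,Z]$ and to $[N,H]$, so the two middle terms together have modulus at most $8\|N\|_\op\|F^P\|\|X\|$. By Lemma \ref{hess} and $\|N\|_\op\le\gamma(\Delta)/20$, the limit is at least
$$\tfrac12\|F^P\|^2+\tfrac1{10}\gamma(\Delta)^2\|X\|^2+\|[N,H]\|^2,$$
which tends to infinity with $(P,Z)$. For small $s$ there is thus a local minimum with respect to $(P,Z)$ in a fixed compact set. Together with scalars and diagonal unitaries, these variables parametrize an open subset of $GL(n,\C)$ when $sZ$ is small. We have therefore found local minimizers of $f_{\A_s}$ with transformed tuples $D+O(s)$.
\end{proof}

\section{Minimizers near rank-deficient points}\label{sec6}

By Theorem \ref{frob}, the minimizer recovers the joint eigenvalues with an error proportional to the noise. By \cite{T}, for a fixed irreducible tuple the sublevel sets stay away from the singular matrices. One might conclude that the eigenvectors are recovered as well, but this is false.

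\begin{theorem}\label{unstable}
Let $\F$ be $\R$ or $\C$, let $n\ge4$, and let $\A=S\Lambda S^{-1}$ with $\Lambda$ diagonal and $\gamma(\Lambda)>0$. There are irreducible tuples $\A_s\to\A$, $s\to0^+$, each with a unique global minimizer, such that the lines spanned by $n-2$ of the columns of the minimizer converge to one and the same line. With its columns suitably normalized to unit length, the minimizer converges to a matrix of rank $3$.
\end{theorem}
\begin{proof}
We may assume that $S=I$, and that $|\lambda_a-\lambda_1|$ is nonincreasing for $a\ge2$. By Pythagoras' theorem, $\lambda_{a+1}-\lambda_a$ is then not orthogonal to $\lambda_a-\lambda_1$ for $2\le a<n$. It follows that the hyperplanes $(\lambda_{a+1}-\lambda_a)^\perp$ and $(\lambda_a-\lambda_1)^\perp$ are not orthogonal to each other. We can thus choose a tuple $F$ whose nonzero entries are exactly $F_{a,a+1}$ for $a<n$ and $F_{a1}$ for $a>1$, such that
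$$\partial F=0,\qquad F_{a1}^*F_{a,a+1}\ne0\quad(2\le a<n).$$
Write $\mu(F)=\sum_k[F_k^*,F_k]$. For $b\ge3$ we have $\mu(F)_{1b}=F_{b-1,1}^*F_{b-1,b}\ne0$.

The directed graph of $F$ is strongly connected. Hence $H\mapsto\frac12\|F^H\|^2$, on the real diagonal matrices of trace zero, is coercive and has a positive definite Hessian. Its gradient is the diagonal of $\mu(F^H)$. Replacing $F$ by a suitable $F^H$, we may assume that its minimum is at $H=0$.

The tuple $\mathcal B_s=\Lambda+sF$ is irreducible for small $s>0$. Otherwise there are orthogonal projections $\Pi_s$ onto nontrivial invariant subspaces along a sequence $s\to0$, and $\off\Pi_s=O(s)$ by \eqref{normal}. Their diagonal entries are then within $O(s^2)$ of $\{0,1\}$. So a subsequence satisfies $\Pi_s=\Pi+sY+o(s)$, where $\Pi$ is a nontrivial diagonal projection. The terms of order $s$ in $(I-\Pi_s)\mathcal B_s\Pi_s=0$ give $F_{ab}=(\lambda_b-\lambda_a)Y_{ab}$ whenever $\Pi_{aa}=0$ and $\Pi_{bb}=1$. As $\partial F=0$, all these entries vanish, which contradicts strong connectivity.

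We seek a stationary point of $f_{\mathcal B_s}$ of the form $Q=e^H(I+s^2X)$, where $H$ is as above and $X$ has zero diagonal. Then $D=\Lambda+sF^H+s^2[\Lambda,X]+O(s^3)$, so
$$s^{-2}\Gamma(D)=\partial[\Lambda,X]+\mu(F^H)+O(s).$$
This is a smooth function of $(s,H,X)$, with values in the matrices of trace zero with real diagonal. At $s=0$ it vanishes for $H=0$ and $X=X_0:=-\mathcal M\mu(F)$. Its derivative in $(H,X)$ is invertible there, since the diagonal part depends only on $H$, through the Hessian above, while $X\mapsto\partial[\Lambda,X]$ is invertible. The implicit function theorem gives stationary points $Q_s$ with $H\to0$ and $X\to X_0$. They have $\|N\|=O(s)$, so by Theorem \ref{frob} they are the unique global minimizers for small $s$.

Finally, let $t=s^{-3/4}$, $T=\diag(t^{-1},\ldots,t^{-n})$ and $\A_s=T\mathcal B_sT^{-1}$. The entries of $\A_s-\Lambda$ are $st^{b-a}F_{ab}$. They are $O(s^{1/4})$, because $F_{ab}=0$ for $b>a+1$. The unique global minimizer for $\A_s$ is $TQ_s$, and its column $b$ is proportional to
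$$e^H\Big(e_b+s^2\sum_{a\ne b}t^{b-a}X_{ab}e_a\Big).$$
For $b\le3$ this tends to $e_b$, since $s^2t^2\to0$. For $b\ge4$ we have $s^2t^{b-1}\to\infty$ and $(X_0)_{1b}\ne0$, so the term $a=1$ dominates all others. Thus the lines spanned by the columns $1,4,5,\ldots,n$ all converge to $\F e_1$.
\end{proof}

The perturbations used here are nearly triangular in the true eigenbasis. Theorem \ref{gauss} shows that, under its assumptions, Gaussian noise is unlikely to have this effect.

\section{Consequences for self-adjoint matrices}\label{sec7}

For self-adjoint data one customarily minimizes \eqref{f} over unitary matrices only. Our results give conditions under which nothing is lost by doing so.

\begin{proposition}
Let $\A$ be self-adjoint, and let $U$ be a stationary point of the restriction of $f_\A$ to the unitary (for $\F=\R$, orthogonal) group, with $\gamma(\Delta)>0$. Then $U$ minimizes $f_\A$ over all of $GL(n,\F)$ in each of the following cases:
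\begin{itemize}
\item[(a)] $\F=\R$ and $\|N\|_\op\le\gamma(\Delta)/20$;
\item[(b)] $\F=\C$, $\A$ is irreducible and $\|N\|\le\gamma(\Delta)/50$.
\end{itemize}
\end{proposition}
\begin{proof}
As observed in \cite[Section 7]{T}, the matrix $\Gamma(D)$ is skew-adjoint when $D$ is self-adjoint. Stationarity on the unitary group says that $\Gamma(D)$ is orthogonal to all skew-adjoint matrices, so $\Gamma(D)=0$. Now apply Theorem \ref{main} in case (a), and Theorem \ref{frob} with $S=U$ in case (b).
\end{proof}

\end{document}
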